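# Sequential Learning Rates and Lookahead Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that chooses when to stop may be able to wait out a distribution that is hard only at some sample sizes. We determine which concept classes have distributions that are hard at *all* large sample sizes. The setting is noise-free binary classification from i.i.d. examples, under a standard measurability condition, with targets allowed to be limits of concepts in the class.

The answer is given by infinite Littlestone trees whose points are announced ahead of their labels. The polynomial lookahead that a class $C$ admits defines an exponent $\gamma(C)\in[0,1]$. For $0<\alpha<\gamma(C)$, a sequential pac-learner can stop at a time $T$ when its error is at most $T^{-\alpha}$, with any prescribed confidence, for every distribution and target. For $\gamma(C)<\alpha<1$ this is impossible, and there is a random choice of distribution and target whose optimal learning curve is $\Theta(n^{-\alpha})$ at all large $n$. A stopping rule can guarantee *some* rate exactly when some amount of lookahead is impossible. Every value of $\gamma(C)$ occurs among the classes that the trichotomy of universal learning groups together as "arbitrarily slow."

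## 1 Introduction

### 1.1 Model

Let $C$ be a class of concepts on a standard Borel space $X$. A finite list of labelled examples is *consistent* if some member of $C$ agrees with it. We assume throughout that the set of consistent lists is analytic. This holds for every class on a countable domain and for every class with a Borel parametrization.

An *instance* is a distribution $\mathrm P$ on $X$ together with a Borel target $c:X\to\{0,1\}$. Examples $(x,c(x))$ are drawn independently with $x\sim\mathrm P$, and a hypothesis $h$ has error $d_{\mathrm P}(h,c)=\mathrm P\{h\ne c\}$.

The instance is *legal* if its finite samples are consistent with probability 1 (wp1). This includes all $c\in C$ and, as in the theory of universal learning [BHM+21], their limits. Our lower bounds use such limits. If $X$ is countable and $C$ is closed under pointwise limits, legality just means that $c$ agrees with a member of $C$ on the support of $\mathrm P$.

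A *hypothesizer* maps finite samples to universally measurable hypotheses, which need not lie in $C$. A *learner* also has a stopping rule, and reads a random number $T\ge1$ of examples. It is an $(\epsilon,\delta)$ *pac-learner* if, on every legal instance, it stops wp1 and has error at most $\epsilon$ with probability at least $1-\delta$. We ask in addition that its accuracy reflect the amount of data it has used. A *rate* is a positive nonincreasing sequence $R(n)\to0$.

**Definition 1 (Learning by stopping)** *$C$ is* learnable by stopping at rate $R$ *if, for all $\epsilon,\delta\in(0,1)$, there is a learner that on every legal instance stops wp1 and returns $h$ with*
$$\Pr\big\{d_{\mathrm P}(h,c)\le\min\{\epsilon,R(T)\}\big\}\ge1-\delta .$$

The rate contains no instance-dependent constants. However, the learner may go on to an accuracy much better than $\epsilon$, so the definition does not bound $T$ in terms of $\epsilon$.

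### 1.2 Issue

Schuurmans and Greiner [SG95] proposed stopping rules as a way to pay only for the instance actually encountered. They also questioned whether the "pathological" distributions blamed for large sample sizes had ever been exhibited. Their concern was the gap between upper and lower bounds at finite VC dimension $d$. There the worst case is now known up to constant factors: at fixed small $\delta$, their $\Omega(d/\epsilon)$ bound on expected sample size is matched by a fixed-size learner [Han16].

We ask the corresponding question for arbitrary classes, where the rate itself is at stake. Bousquet *et al.* [BHM+21] proved that, for a class with at least three concepts, the best rate achievable on every fixed instance is exponential, $1/n$, or arbitrarily slow. The last case occurs exactly when the class has an infinite VC–Littlestone (VCL) tree.

Their lower bounds hold for *infinitely many* $n$. This leaves open what happens between those sample sizes, which is where a sequential learner would choose to stop. Slowness at *every* $n$ is classical for the class of all concepts [DGL96, Theorem 7.2], but that argument uses an infinite shattered set.

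**Approach:** The difficulty is that the location of a point deep in a tree can reveal the labels above it. One rare example may then resolve a large part of the problem. A problem that stays hard needs points whose locations are settled well before the labels that precede them.

Call a strictly increasing function $f:\{1,2,\dots\}\to\{1,2,\dots\}$ a *lookahead*.

**Definition 2 (Lookahead tree)** *An* $f$-tree *for $C$ is a family of points $x_s(y)$, for $s\ge1$ and infinite binary sequences $y$, such that:*

1. *for every $t$, the points $x_1(y),\dots,x_{f(t)}(y)$ depend only on $y_1,\dots,y_{t-1}$;*
2. *every list $(x_1(y),y_1),\dots,(x_s(y),y_s)$ is consistent.*

*Let $f_\gamma(t)=\lceil t^{1/\gamma}\rceil$. The* lookahead exponent *$\gamma(C)$ is the infimum of the $\gamma\in(0,1]$ for which $C$ has an $f_\gamma$-tree, or $1$ if there is none.*

An $f$-tree is also an $f'$-tree for every $f'\le f$. The case $f(t)=t$ is an infinite Littlestone tree. An infinite set whose finite subsets are all shattered gives an $f$-tree for every $f$.

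If $f(t)-t$ is unbounded, an $f$-tree contains an infinite VCL tree. To see this, take the levels from disjoint windows $t,\dots,f(t)$ of growing length, and set all other labels to 0.

### 1.3 Results

For exponents $\alpha\in(0,1)$, the number $\gamma(C)$ is the threshold for three measures of data-efficiency. In the last row, $\delta$ is fixed and $\epsilon$ ranges over powers of $1/2$.

| | $\alpha<\gamma(C)$: some procedure, on every legal instance | $\alpha>\gamma(C)$: every procedure, on some legal instance |
|---|---|---|
| Expected error at size $n$ | $\le n^{-\alpha}$ for infinitely many $n$ | $\Omega(n^{-\alpha})$ for all large $n$ |
| Stopping at rate $n^{-\alpha}$ | succeeds | fails for small $\epsilon$ |
| Expected pac sample size | $\le\epsilon^{-1/\alpha}$ for infinitely many $\epsilon$ | $\Omega(\epsilon^{-1/\alpha})$ for all small $\epsilon$ |

Section 2 proves the left column (Theorem 3). Section 3 proves the right column (Theorem 4), and shows that a class is learnable by stopping at some rate if and only if it lacks an $f$-tree for some $f$ (Theorem 5). Section 3.1 realizes every exponent in $[0,1]$ by a class with an infinite VCL tree (Proposition 6).

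### 1.4 Significance and related work

These results split the third case of the universal trichotomy into a continuum. They also identify, up to the endpoint $\gamma(C)$, the exponents $\alpha\in(0,1)$ for which a class supports a power-law learning curve that no algorithm can escape. Some classes that require arbitrarily slow rates at prescribed sample sizes turn out to be learnable by stopping at rate $n^{-\alpha}$ for every $\alpha<1$.

We do not decide the endpoint $\alpha=\gamma(C)$, and we make no claim of computational efficiency. Our examples with intermediate exponents are constructed for the purpose.

**Related work:** Stopping by repeated testing goes back to [LMR91, SG95]. Lower bounds for a fixed instance were developed in [Sch97, AL98]. The trichotomy [BHM+21] has been refined within its $1/n$ case [BHM+23] and extended to noisy data [HM26]. Power-law curves obtained from Zipf distributions appear in [Hut21].

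Learning with all points announced in advance is studied in [BKM97, HMS23], and lookahead in infinite games in [HKT12].

We borrow three techniques. Prediction by ordinal ranks comes from [BHM+21], extending [Lit88]. The alternative between a hard distribution and a good majority vote is the hard-core argument [Imp95]. Majority votes of hypotheses described by few examples appear in [Fre95, MY16]. The main new step is Lemma 8, which combines hard distributions from many different sample sizes into one descending sequence of ranks.

## 2 Classes without lookahead trees

Fix a lookahead $f$ for which $C$ has no $f$-tree, and an integer $K\ge1$.

A *position* $(t,V,w)$ consists of a time $t$, a finite list $V$ of labelled examples, and a *queue* of points $w=(w_t,\dots,w_{f(t)})$. A queue $w'=(w'_{t+1},\dots,w'_{f(t+1)})$ *continues* $w$ if the two agree on their common indices. Define sets of positions by ordinal recursion:

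- $E_0$ contains the positions with $V$ consistent.
- $(t,V,w)\in E_{\xi+1}$ if some continuation $w'$ has $(t+1,V+(w_t,y),w')\in E_\xi$ for both $y\in\{0,1\}$.
- At a limit ordinal, take the intersection of the earlier sets.

The *rank* $\rho(t,V,w)$ is the least $\xi$ with $(t,V,w)\notin E_\xi$. It exists by Lemma 7. The *basic hypothesis* $h_{t,V,w'}$ gives a point $x$ the label $y$ that maximizes $\rho(t+1,V+(x,y),w')$, with ties going to 0.

**Obvious approach:** A mistake by a basic hypothesis on the first point of the queue lowers the rank. One might therefore try to train until the mistakes cease. But the rank depends on the queue, and a decrease for one queue says nothing about another. The queues that matter contain points that will be hard at much larger sample sizes, and the learner cannot yet recognize those points.

**Improved approach:** We try every queue that can be formed from the sample, and every short list $V$. Put
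$$F_t=f(t+1),\qquad n_t=20F_t^{K+5},\qquad N_t=40F_t^{K+6}.$$
Note that $F_t>t$. For a sample $S$ of size $n_t$, let $H_t(S)$ be the set of basic hypotheses $h_{t,V,w'}$ such that $V$ and $w'$ are taken from $S$, repetitions allowed, and have total length at most $F_t^3$. Then $|H_t(S)|\le(n_t+1)^{F_t^3}$.

> **Procedure `Vote`**$(t)$
>
> COLLECT $F_t$ independent samples $S_1,\dots,S_{F_t}$, each of size $n_t$.
>
> FORM all majority votes that use one hypothesis from each $H_t(S_j)$.
>
> RETURN a vote with the fewest mistakes on $F_tn_t$ further examples.

*Figure 1: Procedure `Vote`, which uses $N_t$ examples.*

**Theorem 1 (Good sample sizes)** *Suppose $C$ has no $f$-tree. For every legal instance there are infinitely many $t$ such that `Vote`$(t)$ has error at most $8t^{-K}$ with probability at least $1-e^{-t/100}$.*

**Proof** Call $t$ *hard* if some probability distribution $\mu\le t^K\mathrm P$ satisfies
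$$\mathrm E_{S\sim\mathrm P^{n_t}}\ \min_{h\in H_t(S)}d_\mu(h,c)\ \ge\ 0.4. \tag{1}$$
By Lemma 8, infinitely many $t$ are not hard. Fix one, and write $F=F_t$ and $\theta=t^{-K}$. By Lemma 9, except with probability $t^Ke^{-F/50}$, one of the votes has error at most $2\theta$.

The final sample has size $m=Fn_t$, so $\theta m\ge20F^6$. By Chernoff's bounds, that vote has observed error above $4\theta$ with probability at most $e^{-2\theta m/3}$. Any given vote of error above $8\theta$ has observed error at most $4\theta$ with probability at most $e^{-\theta m}$. The total failure probability is therefore at most
$$t^Ke^{-F/50}+e^{-13F^6}+(n_t+1)^{F^4}e^{-20F^6}.$$
This is below $e^{-t/100}$ for large $t$. □

Call $t$ *good* if it satisfies the conclusion of Theorem 1 and $e^{-t/100}\le1/4$. The good values depend on the instance. Procedure `Slook` finds them by testing against a sequence of tolerances $\tau_i\in(0,1)$.

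> **Procedure `Slook`**$(\delta,i_0,\tau)$
>
> FOR rounds $i=i_0,i_0+1,\dots$:
>
> - RUN `Vote`$(1),\dots,$`Vote`$(i)$ on fresh examples.
> - TEST the results on $m_i=\lceil(16/\tau_i)\ln(4i^3/\delta)\rceil$ fresh examples.
> - RETURN a hypothesis with observed error at most $\tau_i/2$, if there is one.

*Figure 2: Procedure `Slook`.*

**Theorem 2 (Correctness)** *On any instance, the probability that `Slook` stops in some round $i$ with error above $\tau_i$ is at most $\delta$.*

**Proof** A hypothesis with error above $\tau_i$ passes the test with probability at most $e^{-\tau_im_i/8}\le\delta/(4i^3)$. Round $i$ tests $i$ hypotheses, and $\sum_i\delta/(4i^2)<\delta$. □

**Theorem 3 (Data efficiency)** *If $C$ has no $f$-tree for some $f$, then $C$ is learnable by stopping at a rate depending only on $f$. Moreover, for any class $C$ and any $0<\alpha<\gamma(C)$:*

*(i) Some hypothesizer has, on every legal instance, expected error at most $n^{-\alpha}$ for infinitely many sample sizes $n$.*

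*(ii) $C$ is learnable by stopping at rate $n^{-\alpha}$.*

*(iii) For each $\delta\in(0,1)$ there are $(\epsilon,\delta)$ pac-learners, one for each $\epsilon=2^{-j}$, such that on every legal instance $\mathrm ET\le\epsilon^{-1/\alpha}$ for infinitely many $j$.*

**Proof** We use two facts about `Slook`.

*Stopping.* A hypothesis with error at most $\tau_i/4$ fails its test with probability at most $e^{-\tau_im_i/12}\le1/4$. Suppose some good $t\le i$ has $32t^{-K}\le\tau_i$. Then round $i$, if reached, ends the procedure with probability at least $1/2$.

*Cost.* Suppose $\ln(4i^3/\delta)\le i$, and all tolerances up to round $i$ are at least $32i^{-K}$. Then each test so far uses at most $N_i$ examples. The total used by the end of round $i$ is at most
$$2i^2N_i\ \le\ \Lambda_i:=80F_i^{K+8}.$$

Now take $\tau_i=32i^{-K}$. Choose $i_0$ so that $\tau_{i_0}\le\epsilon$ and the cost bound holds for all $i\ge i_0$. There are infinitely many good rounds, so the procedure stops wp1. If it stops in round $i$, then $T\le\Lambda_i$, and hence $\tau_i\le R(T)$ for
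$$R(n)=32\,\big(\min\{j\ge1:\Lambda_j\ge n\}\big)^{-K}.$$
With Theorem 2 and $K=1$, this proves the first assertion.

For the rest, choose $\gamma$ with $\alpha<\gamma<\gamma(C)$, let $f=f_\gamma$, and take $K$ large enough that $(K+8)/\gamma<K/\alpha$. Since $\Lambda_i=O(i^{(K+8)/\gamma})$,
$$32i^{-K}\le\Lambda_i^{-\alpha}\quad\text{for all large }i. \tag{2}$$

(i) Given $n$ examples, run `Vote`$(t)$ for the largest $t$ with $N_t\le n$, or return any fixed hypothesis if there is none. For large good $t$, the expected error at $n=N_t$ is at most $9t^{-K}\le\Lambda_t^{-\alpha}\le n^{-\alpha}$.

(ii) In the procedure above, increase $i_0$ until (2) holds for all $i\ge i_0$.

(iii) Take $i_0=1$ and $\tau_i=\epsilon$ for all $i$. This is a pac-learner, by Theorem 2 and the stopping fact. Given a large good $t$, choose the power of $1/2$ satisfying $32t^{-K}\le\epsilon<64t^{-K}$. Every round $i\ge t$ then ends the procedure with probability at least $1/2$, so
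$$\mathrm ET\le\sum_{k\ge0}2^{-k}\Lambda_{t+k}=O\big(t^{(K+8)/\gamma}\big).$$
For large $t$ this is at most $\epsilon^{-1/\alpha}$. □

## 3 Pathological distributions

Now suppose $C$ has an $f$-tree. The points on each branch are distinct. Indeed, $x_1,\dots,x_s$ do not depend on $y_s$, so if $x_s$ repeated an earlier point, one value of $y_s$ would be inconsistent.

Let $q(0)=1>q(1)>\cdots$ be a convex sequence tending to 0, and put $p_s=q(s-1)-q(s)$. Choose the bits of $y$ independently and uniformly. Let $\mathrm P_y$ give mass $p_s$ to $x_s(y)$, and let $c_y$ label that point $y_s$ and all points off the branch 0. Each instance $(\mathrm P_y,c_y)$ is legal. Define
$$a_n=\min\{a\ge1:4nq(a)\le a\},\qquad r_n=q(2a_n)/4 .$$

Suppose that $sp_s\le Dq(2s)$ for all $s\ge1$. Lemma 10 shows that the outputs $h_n$ of any hypothesizer satisfy
$$\Pr\{d_{\mathrm P_y}(h_n,c_y)\le r_n\text{ for some }n\ge n_0\}\le\eta(n_0), \tag{3}$$
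where the probability includes the choice of $y$, and
$$\eta(n_0)=n_0\,q(f(a_{n_0}))+\sum_{n\ge n_0}\Big[q(f(a_n))+(e/4)^{a_n}+e^{-a_n/(8D)}\Big].$$

This also constrains stopping rules:

> $(*)$ If $\eta(n_0)\to0$ and $R(n)\le r_n$ for all large $n$, then $C$ is not learnable by stopping at rate $R$.

To prove $(*)$, fix $\delta$. Choose $n_0$ with $\eta(n_0)<1-\delta$ and $R(n)\le r_n$ for all $n\ge n_0$, and take $\epsilon\le r_{n_0}$. Given a learner, let $h_n$ be its output if $T\le n$, and a fixed hypothesis otherwise. If the learner meets the bound of Definition 1, then $h_n$ has error at most $r_n$ at $n=\max\{T,n_0\}$. By (3), there is a $y$ for which this has probability less than $1-\delta$.

**Theorem 4 (Data complexity)** *Let $\gamma(C)<\alpha<1$. There is a random legal instance with the following properties.*

*(i) Every hypothesizer has, on almost every instance, error $\Omega(n^{-\alpha})$ for all large $n$, both wp1 and in expectation. Every hypothesizer that agrees with its sample has expected error $O(n^{-\alpha})$.*

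*(ii) These instances prevent $C$ from being learnable by stopping at rate $n^{-\alpha}$.*

*(iii) For fixed $\delta\in(0,1)$, any sequence of $(2^{-j},\delta)$ pac-learners has, on almost every instance, $\mathrm ET=\Omega(2^{j/\alpha})$ for all large $j$.*

**Proof** Take an $f_\gamma$-tree with $\gamma<\alpha$. Let $q(s)=(1+s)^{-b}$ with $b=\alpha/(1-\alpha)$. Since $sp_s\le bs^{-b}$, we may take $D=b3^b$. Then
$$a_n=\Theta(n^{1-\alpha}),\qquad r_n=\Theta(n^{-\alpha}),\qquad q(f_\gamma(a_n))=O(n^{-\alpha/\gamma}).$$
Hence $\eta(n_0)=O(n_0^{1-\alpha/\gamma})\to0$.

(i) By (3), for almost every $y$ the error eventually exceeds $r_n$ wp1. Its expectation is then eventually at least $r_n/2$. A hypothesis that agrees with the sample errs only on unseen points, so its expected error is at most
$$\sum_sp_s(1-p_s)^n\le a_n/n+q(a_n)=O(n^{-\alpha}).$$

(ii) Carry out the construction with an exponent $\alpha'\in(\gamma,\alpha)$ and apply $(*)$. To use the same instances for all three parts, one can instead replace $q(s)$ by $(1+s/A)^{-b}$ for a constant $A\ge1$. The bound $D=b3^b$ and all the orders above remain valid. Now $a_n\sim(4nA^b)^{1-\alpha}$, so $n^\alpha r_n$ tends to a positive constant times $A^\alpha$. For large $A$ this limit exceeds 1, and $(*)$ applies with $R(n)=n^{-\alpha}$.

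(iii) For large $j$, let $k_j=\Theta(2^{j/\alpha})$ be the largest $n$ with $r_n\ge2^{-j}$. Let $\pi_j(y)$ be the probability that the $j$th learner stops by time $k_j$ with error at most $2^{-j}$. By (3), $\mathrm E\pi_j(y)\le\eta(k_j)$, which is summable in $j$. Thus $\pi_j(y)\to0$ for almost every $y$. The pac-criterion gives $\Pr\{T>k_j\}\ge1-\delta-\pi_j(y)$, so eventually $\mathrm ET\ge(1-\delta)k_j/2$. □

**Theorem 5 (Existence of a rate)** *$C$ is learnable by stopping at some rate if and only if there is a lookahead $f$ for which it has no $f$-tree. If $C$ has an $f$-tree for every $f$, then for every rate $R$ there is a random legal instance on which every hypothesizer has error above $R(n)$ for all large $n$, wp1.*

**Proof** One direction is in Theorem 3. For the other, suppose all $f$-trees exist, and fix $R$.

Choose $k_2<k_3<\cdots$ with $R(k_i)\le2^{-i-3}$. Let $b_1=1$, and for $i\ge2$ choose $b_i\in(0,1]$ with $(1+8k_{i+1})^{-b_i}\ge1/2$. Put
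$$q(s)=\sum_{i\ge1}2^{-i}(1+s)^{-b_i}.$$
This sequence is convex, decreases from 1 to 0, and admits $D=3$. Since $1/(2+2s)\le q(s)\le1$, we have $\sqrt n\le a_n\le4n$. For $k_i\le n<k_{i+1}$,
$$r_n\ge q(8n)/4\ge2^{-i-3}\ge R(n).$$

Finally, choose $f$ growing fast enough that $q(f(a))\le a^{-4}$. Then $q(f(a_n))\le n^{-2}$, so $\eta(n_0)\to0$. Apply (3) and $(*)$ to an $f$-tree. □

### 3.1 Every exponent occurs

**Proposition 6** *For every $\gamma\in[0,1]$ there is a class $C$ on a countable domain, closed under pointwise limits, that has an infinite VCL tree and satisfies $\gamma(C)=\gamma$.*

**Proof** For $\gamma=0$, take all concepts on the integers.

For the other cases, given a lookahead $f$, let $g(s)$ be the number of $t$ with $f(t)<s$. Then $g(s)<s$, and $g(s)<t$ if and only if $s\le f(t)$. The domain consists of the pairs $(s,u)$ with $s\ge1$ and $u\in\{0,1\}^{g(s)}$. For each infinite binary sequence $y$, the class $C_f$ contains the concept
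$$(s,u)\ \mapsto\ \mathbf 1\{y_s=1\text{ and }u=(y_1,\dots,y_{g(s)})\}.$$
This class is a continuous image of a compact space, so it is closed. The points $x_s(y)=(s,(y_1,\dots,y_{g(s)}))$ form an $f$-tree.

Suppose $C_f$ also has an $f'$-tree, and let $z_j=(s_j,u_j)$ be the points on its all-ones branch. Any two are distinct and are positive for a common concept, so the $s_j$ are distinct.

We claim that $s_j\le f(s_t)$ whenever $j\le f'(t)$. This is clear for $j=t$. For $j\ne t$, changing label $t$ to 0 leaves the first $f'(t)$ points in place. So there are two concepts that are positive on $z_j$ and disagree on $z_t$. Being positive on $z_j$ fixes the first $g(s_j)$ bits of a concept's sequence, and the first $s_t$ bits determine its value on $z_t$. Hence $g(s_j)<s_t$, which is the claim.

Put $M(t)=\max_{j\le t}s_j\ge t$. The claim gives $M(f'(t))\le f(M(t))$. Iterating $k$ times,
$$(f')^{\circ k}(2)\le f^{\circ k}(M(2))\quad\text{for all }k. \tag{4}$$

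Take $f=f_\gamma$ if $0<\gamma<1$, and $f(t)=2t$ if $\gamma=1$. In both cases $f(t)-t$ is unbounded, so there is an infinite VCL tree. Also $f(t)\le2t^{1/\gamma}$, so the logarithm of the right side of (4) is $O(k\gamma^{-k})$. For $f'=f_{\gamma'}$, the logarithm of the left side is at least $(\gamma')^{-k}\ln2$. This rules out every $\gamma'<\gamma$, and therefore $\gamma(C_f)=\gamma$. □

## A Properties of the rank

In this appendix $C$ has no $f$-tree.

**Lemma 7**

*(a) The rank is defined at every position, is bounded by a countable ordinal, and is universally measurable.*

*(b) If every example of $V$ occurs in $V'$, then $\rho(t,V',w)\le\rho(t,V,w)$.*

*(c) If $V$ is consistent, $w'$ continues $w$, and $h_{t,V,w'}(w_t)\ne y$, then*
$$\rho(t+1,V+(w_t,y),w')<\rho(t,V,w).$$

**Proof** By induction, the sets $E_\xi$ decrease. They are analytic for countable $\xi$, because analytic sets are closed under Borel preimages, projections and countable intersections.

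(a) We follow the method of [BHM+21]. A *fragment* is a finite complete binary tree of positions in $E_0$, in which the children of each internal node $(t,V,w)$ are $(t+1,V+(w_t,y),w')$, for $y=0,1$ and a common continuation $w'$. Extending a fragment by one level is an analytic relation.

An infinite chain of extensions with root at time $t_0$ would, after renumbering from 1, give a tree with lookahead $f(t+t_0-1)-(t_0-1)$. This is at least $f(t)$, since $f$ is strictly increasing. So the relation is well founded.

A well-founded analytic relation on a standard Borel space has countable height [Kec95, Theorem 31.1]. By induction on $\xi$, a fragment whose leaves all lie in $E_\xi$ has height at least $\xi$ in this relation. Applied to one-node fragments, this shows that $E_\xi$ is empty for some countable $\xi$. Finally, the sets $\{\rho>\xi\}=E_\xi$ are analytic, hence universally measurable.

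(b) By induction on $\xi$, $(t,V',w)\in E_\xi$ implies $(t,V,w)\in E_\xi$.

(c) The rank of $(t,V,w)$ is neither 0 nor a limit, so it equals some $\xi+1$. Since the position is outside $E_{\xi+1}$, one of its two children with queue $w'$ has rank at most $\xi$. The label that is not predicted attains the smaller of the two ranks. □

**Lemma 8** *For every legal instance, infinitely many $t$ are not hard.*

**Proof** Suppose every $t\ge t_0$ is hard, and fix distributions $\mu_t\le t^K\mathrm P$ satisfying (1). For each $s\ge t_0$, draw from $\mu_s$ a list $A_s$ of $s$ points and a list $B_s$ of $F_s^2$ points, all independently. Label the $B_s$ by $c$. Define
$$V_t=B_{t_0}+\dots+B_{t-1},\qquad W_t=A_t\times\dots\times A_{f(t)},\qquad\beta_t=\max_{w\in W_t}\rho(t,V_t,w).$$
Each $V_t$ is consistent wp1, because $\mu_s\ll\mathrm P$. We show that $\beta_{t+1}<\beta_t$ except with a probability that is summable in $t$. Write $F=F_t$.

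*Step 1: every queue gives a poor hypothesis.* Let $\pi$ be the probability that some $w'\in W_{t+1}$ has $d_{\mu_t}(h_{t,V_t,w'},c)<0.3$.

This event is determined by $(V_t,A_{t+1},\dots,A_F)$. That collection consists of at most $tF^2\le F^3$ independent draws, each from a distribution bounded by $F^K\mathrm P$. Rejection sampling extracts one such draw from a stream of $\mathrm P$-examples at expected cost $F^K$. We can therefore extract $F^2$ independent copies of the whole collection at expected cost at most $F^{K+5}$.

By Markov's inequality, with probability at least $0.95$ all the copies lie within the first $n_t$ examples $S$. In that case all their basic hypotheses belong to $H_t(S)$. So (1) gives
$$0.4\le0.3+0.05+(1-\pi)^{F^2},$$
and hence $\pi\le(\ln20)/F^2\le3/F^2$.

*Step 2: most new points have rank at most $\beta_t$.* Let $\varphi(x)$ be the maximum of $\rho(t,V_t,w)$ over
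$$w\in\{x\}\times A_{t+1}\times\dots\times A_{f(t)}.$$
The function $\varphi$ is independent of $A_t$, and $\beta_t=\max_{x\in A_t}\varphi(x)$.

Condition on the lists that define $\varphi$, and let $\xi$ be the least ordinal with $\mu_t\{\varphi>\xi\}\le0.2$. Since $\xi$ is countable, $\mu_t\{\varphi<\xi\}\le0.8$. Thus $\beta_t<\xi$ with probability at most $0.8^t$. Otherwise $\mu_t\{\varphi>\beta_t\}\le0.2$.

*Step 3: one batch lowers the rank of every queue.* Outside the exceptional events of Steps 1 and 2, each $w'\in W_{t+1}$ has a set
$$G_{w'}=\{x:h_{t,V_t,w'}(x)\ne c(x),\ \varphi(x)\le\beta_t\}$$
of $\mu_t$-measure at least $0.1$. There are at most $F^F$ such sets, and $B_t$ is independent of them. So $B_t$ meets all of them except with probability $F^F0.9^{F^2}$.

Suppose it does. Given $w'\in W_{t+1}$, choose $x\in B_t\cap G_{w'}$ and let $w=(x,w'_{t+1},\dots,w'_{f(t)})$. By Lemma 7(b) and (c),
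$$\rho(t+1,V_{t+1},w')\le\rho(t+1,V_t+(x,c(x)),w')<\rho(t,V_t,w)\le\varphi(x)\le\beta_t .$$
Since $W_{t+1}$ is finite, $\beta_{t+1}<\beta_t$.

The failure probabilities $3/F_t^2+0.8^t+F_t^{F_t}0.9^{F_t^2}$ are summable. By the Borel–Cantelli lemma, wp1 the ordinals $\beta_t$ decrease strictly from some point on. This is impossible. □

## B Additional lemmas

**Lemma 9** *If $t$ is not hard then, except with probability $t^Ke^{-F_t/50}$, one of the votes formed by `Vote`$(t)$ has error at most $2t^{-K}$.*

**Proof** Let $U$ be the set of probability densities $u$ with respect to $\mathrm P$ that satisfy $u\le t^K$. It is convex and weakly compact in $L^2(\mathrm P)$.

A *selection rule* chooses $h\in H_t(S)$ measurably from a sample $S$ of size $n_t$, possibly at random. It serves only in the analysis, so it may depend on the instance. Its *profile* is $\psi(x)=\Pr\{h(x)\ne c(x)\}$.

Since $t$ is not hard, every $u\in U$ has a profile with $\int\psi u\,d\mathrm P<0.4$: select the hypothesis of least error under $u$. By compactness, finitely many profiles $\psi_1,\dots,\psi_k$ serve all $u$. The vectors $(\int\psi_iu\,d\mathrm P)_{i\le k}$, for $u\in U$, then form a compact convex set disjoint from $[0.4,\infty)^k$. A separating hyperplane gives a convex combination $\psi$ of the $\psi_i$ with
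$$\int\psi u\,d\mathrm P<0.4\quad\text{for all }u\in U.$$
This $\psi$ is the profile of a mixture of the rules. Moreover $\mathrm P\{\psi\ge0.4\}<t^{-K}$, since otherwise the normalized indicator of that set would belong to $U$.

Apply the mixed rule independently to $S_1,\dots,S_{F_t}$. At a point with $\psi(x)<0.4$, Hoeffding's inequality shows that the majority errs with probability at most $e^{-F_t/50}$. By Markov's inequality, its error on such points exceeds $t^{-K}$ with probability at most $t^Ke^{-F_t/50}$. □

**Lemma 10** *For the random instance of Section 3, if $sp_s\le Dq(2s)$ for all $s$, then (3) holds for every hypothesizer, deterministic or randomized.*

**Proof** Generate the examples from independent indices $I_1,I_2,\dots$ with law $p$, independent of $y$. The sequence $a_n$ is nondecreasing. Except with probability
$$n_0\,q(f(a_{n_0}))+\sum_{i>n_0}q(f(a_i)),$$
we have $I_i\le f(a_{\max\{i,n_0\}})$ for all $i$. In that case $I_1,\dots,I_n\le f(a_n)$ for every $n\ge n_0$.

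Fix $n$ and write $a=a_n$. The probability that more than $a$ of the first $n$ indices exceed $a$ is at most $(enq(a)/a)^a\le(e/4)^a$.

Now condition on indices $I_1,\dots,I_n\le f(a)$, at most $a$ of which exceed $a$. Let $J$ be the set of $s>a$ that are not among them. Since $p$ is nonincreasing, $J$ has mass $m\ge q(2a)$.

Condition also on the bits $y_s$ with $s\notin J$, and on the hypothesizer's random choices. By the lookahead property, this fixes both the points and the labels of the sample, and therefore fixes $h_n$.

The bits $y_s$ with $s\in J$ are still independent and uniform, and $x_s(y)$ depends only on earlier bits. Revealing them in increasing order shows that the indicators $\mathbf 1\{h_n(x_s(y))\ne y_s\}$, for $s\in J$, are independent fair bits. By Hoeffding's inequality, the error is at most $m/4$ with probability at most
$$\exp\Big(-\frac{m^2}{8\sum_{s\in J}p_s^2}\Big)\le\exp\Big(-\frac{q(2a)}{8p_a}\Big)\le e^{-a/(8D)}.$$
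Since $r_n\le m/4$, summing over $n\ge n_0$ proves (3). □
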